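# On the Gradient Variance of One-step Diffusion via Re-pairing Mini-batches

Claude

*Autonomous unpublished manuscript*

## Abstract

One-step diffusion models can be trained with a *plug-in velocity*, a posterior average over the current mini-batch. Each target becomes less noisy, but all targets now depend on the same data points. We ask whether the mini-batch gradient becomes less noisy. It need not: its variance can grow by a sharp factor of 4/3, and by a factor approaching 5/4 even for an exactly fitted network. We prove a variance floor for all in-batch targets that never increase the variance. Averaging over all pairings of noisy inputs with data points attains this floor as the batch size $B$ grows, but involves ratios of permanents. Our main result replaces that average by an exactly unbiased target that never increases the variance, keeps a fraction $1-2/n$ of the gain, and needs fewer than $nB^2$ softmax draws in expectation. This holds for every data distribution, dimension and noise level. The proof rests on a sharp spectral gap of $1/B$ for a Markov chain on weighted perfect matchings.

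## 1 Introduction

Shortcut models such as MeanFlow (Geng et al., 2025) are supervised by the conditional velocity, a one-sample estimate of the marginal velocity. Averaging over several reference points gives a better estimate (Xu et al., 2023; Bertrand et al., 2025; Yang et al., 2026). Lin et al. (2025) bring this idea to one-step diffusion in an economical form: their plug-in velocity uses the $B$ points of the training batch as the reference set for each of its $B$ noisy inputs.

The variance guarantees we know for these estimates concern one target at a time. The optimizer receives a sum of $B$ terms, and the shared reference set correlates them. This raises a question that, to our knowledge, has not been studied: *does in-batch averaging reduce the variance of the batch gradient, and what is the best way to average?*

Our first contribution is *the exact worst case of the plug-in velocity*. It can multiply the gradient variance by 4/3 and no more. Given the data points, it is the balance heuristic of multiple importance sampling, whose excess variance Veach & Guibas (1995) bounded additively for nonnegative integrands. Our bound is multiplicative and covers signed gradients and random batches.

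Our second contribution is *a variance floor for safe targets*, those that are unbiased and never increase the variance. The floor is attained asymptotically by averaging over the posterior of the whole pairing. This estimator is the discrete Schrödinger bridge of Harchaoui et al. (2020), who identified it as a conditional expectation and found its limit under integrability and spectral assumptions on the kernel. We obtain the limiting variance without those assumptions and show that no safe rule beats it.

Our third and main contribution is *an algorithm that realizes this gain at the arithmetic cost of the plug-in velocity*. General samplers for weighted matchings learn auxiliary hole weights by annealing (Jerrum et al., 2004). The fastest published method we know takes $\widetilde O(B^3)$ time to learn them, then $O(B^2\log^3B)$ time per approximate sample (Chen et al., 2026). We analyze a chain that needs no learned weights. Its spectral gap is at least $1/B$ for every positive matrix, and on a training batch each move takes exactly $B$ draws in expectation.

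## 2 Expressing Mini-batch Training through Target Rules

### 2.1 Flow paths and gradients

**Flow paths.** Let $y\sim p_0$ be a data point in $\mathbb R^d$. Independently draw times $(t,r)$ with $\sigma_t>0$ and standard Gaussian noise $\varepsilon$, and set $x_t=\alpha_ty+\sigma_t\varepsilon$. Given $y$, the network input $z=(x_t,t,r)$ has density
$$K(z\mid y)=\mathcal N(x_t;\alpha_ty,\sigma_t^2I)>0$$
with respect to the product of Lebesgue measure and the law of the time sampler. A batch consists of $B\ge2$ independent pairs $(z_k,y_k)$. If the batch shares a random time or class, as in the class-consistent batching of Lin et al. (2025), all statements are conditional on it.

**Gradients.** The conditional velocity $v(z\mid y)=\dot\alpha_ty+\frac{\dot\sigma_t}{\sigma_t}(x_t-\alpha_ty)$ is affine in $y$. So is the gradient of the continuous-time loss
$$\big\|u^\theta_{t,r}-\mathrm{sg}\big(v+(r-t)(\partial_tu^\theta_{t,r}+\nabla_xu^\theta_{t,r}\,v)\big)\big\|^2,\qquad v=v(z\mid y),$$
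where $\mathrm{sg}$ stops gradients. This remains true with any weight depending on $z$. We therefore represent the gradient in any parameter direction by a member of
$$\mathcal G=\{g(z,y)=a(z)+\langle J(z),y\rangle:\ \mathbb Eg^2<\infty\}.$$

**Target rules.** A *target rule* is a possibly randomized map from the batch to points $\hat y_1,\dots,\hat y_B\in\mathbb R^d$. It may use $K$, but not $p_0$ or $g$. Training with the velocities $v(z_k\mid\hat y_k)$ gives the batch gradient and its normalized variance
$$G=\frac1B\sum_kg(z_k,\hat y_k),\qquad V=B\operatorname{Var}G.$$
A rule is **safe** if $\mathbb EG=\mathbb Eg$ and $V\le\operatorname{Var}g$ for every $p_0$ and every $g\in\mathcal G$.

### 2.2 Examples: conditional, plug-in and matched velocities

**Conditional velocity.** Here $\hat y_k=y_k$, and $V_{\rm cond}=\operatorname{Var}g$.

**Plug-in velocity.** Here $\hat y_k=\sum_iW_{ki}y_i$, with the softmax weights
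$$W_{ki}=\frac{K(z_k\mid y_i)}{\sum_lK(z_k\mid y_l)}.\tag{1}$$

**Matched velocity.** A *pairing* is a bijection $M$ from the rows of $W$ (inputs) to its columns (data points). Define
$$\pi(M)=\frac{\prod_kW_{k,M(k)}}{\operatorname{per}W},\qquad \hat y_k=\sum_M\pi(M)\,y_{M(k)},\tag{2}$$
where the permanent $\operatorname{per}W$ is the normalizing constant. Unlike Eq. 1, this rule uses the fact that each data point generated exactly one input.

## 3 Elucidating the Variance of the Batch Gradient

***Q.1: Does the plug-in velocity lower the variance?***

The columns of $W$ need not sum to one. Each data point therefore enters the gradient with a random total weight, a source of noise that the conditional velocity does not have.

> **Theorem 3.1 (Worst case of the plug-in velocity).**
>
> (i) For every $B$, $p_0$ and $g\in\mathcal G$, the plug-in gradient is unbiased and $V_{\rm plug}\le\frac43V_{\rm cond}$.
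>
> (ii) The constant $\frac43$ is best possible, already for one-dimensional Gaussian data on the linear path $\alpha_t=1-t$, $\sigma_t=t$.
>
> (iii) The rule is unsafe for every $B\ge2$. Take $p_0=\mathcal N(0,I_d)$, the linear path, $r=t$ and $(1-t)/t=\sqrt{2\log B/d}$. Let $u^\theta_{t,t}$ be the exact marginal velocity plus an output bias $\theta$. At $\theta=0$, for each coordinate of the gradient, $\lim_{d\to\infty}V_{\rm plug}/V_{\rm cond}$ exceeds $1$. This limit is at least $\frac54-o(1)$ as $B\to\infty$.

The proof is in Appendix A.1. It also shows that using the plug-in velocity only with some probability $p>0$ does not restore safety.

***Q.2: How low can a safe rule go?***

Let $\mathcal A$ be the closure in $L^2$ of the functions $a(z)+b(y)$ with $a,b$ bounded. Let $\Pi$ be the orthogonal projection onto $\mathcal A$, and put $V_\star=\operatorname{Var}(\Pi g)$.

> **Theorem 3.2 (Variance floor).** For every $p_0$ and $g\in\mathcal G$:
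>
> (i) Every safe rule, at every batch size, has $V\ge V_\star$.
>
> (ii) The matched velocity is safe, and $V_{\rm match}\to V_\star$ as $B\to\infty$.

A safe rule must therefore keep the additive part of the gradient noise, and the matched velocity asymptotically removes everything else. The proof is in Appendix A.2.

For example, let $y\sim\mathcal N(0,1)$, fix $r=t$, and let $x$ be $x_t$ scaled to unit variance, with correlation $\rho$ to $y$. At an exact fit, the gradient of a slope parameter is proportional to $g=x(y-\rho x)$. Then
$$\frac{V_\star}{V_{\rm cond}}=\frac{2\rho^2}{1+\rho^2},\qquad\lim_{B\to\infty}V_{\rm plug}=(1-\rho^4)V_\star.\tag{3}$$
At high noise, almost all of the variance can be removed safely. The plug-in velocity can go below the floor for a particular gradient, as it does here. By Theorem 3.2, any unbiased rule that does so must increase the variance in some other instance.

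## 4 Improvements to Training

**Reinsertion instead of permanents.** We approximate Eq. 2 by a Markov chain that uses only the softmax rows of $W$. A *reinsertion at column $j$* changes a pairing as follows.

1. Remove the row occupying column $j$.
2. The removed row $k$ draws a column $i$ with probability $W_{ki}$ and moves there.
3. If $i=j$, stop. Otherwise the previous occupant of $i$ becomes the removed row; return to step 2.

This move is a weighted form of random-walk insertion in cuckoo hashing (Fotakis et al., 2005). It is also closely related to chain flipping (Dellaert et al., 2003) and to loop updates for dimers (Sandvik & Moessner, 2006). Let $P_j$ be its transition operator on pairings.

> **Theorem 4.1 (Spectral gap of reinsertion).** Let $W$ be any positive row-stochastic $B\times B$ matrix. Each $P_j$ is self-adjoint and positive semidefinite on $L^2(\pi)$, and every function $F$ on pairings satisfies
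> $$\operatorname{Var}_\pi F\le\sum_{j=1}^B\langle F,(I-P_j)F\rangle_\pi.\tag{4}$$
> Hence $\frac1B\sum_jP_j$ has spectral gap at least $1/B$. This constant is best possible for every $B$.

The proof, in Appendix A.3, builds on the cycle-unwinding encoding of Jerrum & Sinclair (1989). It uses a switching inequality of the kind found in Bezáková et al. (2008). Column rescaling and averaging over the starting point of a cycle both appear in Chen et al. (2026). Here the scaling factors enter only the proof, as weights on the starting points, so the algorithm never has to learn them.

**No burn-in is needed.** For an arbitrary matrix, a reinsertion can take very long. On a training batch its expected length is exactly $B$. Moreover, the true pairing is already an exact sample from $\pi$. We place it at a random position in the trajectory, as in Besag & Clifford (1989), which lets us cap the running time without losing safety.

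**Algorithm 1: Re-paired velocity.** The parameters are an integer $n\ge1$ and a budget $T\in\mathbb N\cup\{\infty\}$.

1. Compute $W$ from Eq. 1, and set $m=nB$.
2. Draw $U$ uniformly from $\{1,\dots,m\}$, and let $M_U$ be the true pairing.
3. Starting from $M_U$, generate $M_{U+1},\dots,M_m$ by successive reinsertions at independent uniform columns. Independently generate $M_{U-1},\dots,M_1$ from $M_U$ in the same way.
4. If step 3 needs more than $T$ softmax draws, abort it and return $\hat y_k=y_k$. Otherwise return $\hat y_k=\frac1m\sum_sy_{M_s(k)}$.

> **Theorem 4.2 (Safe variance reduction in quadratic time).** Algorithm 1 is safe for all $n$ and $T$, and it makes fewer than $nB^2$ softmax draws in expectation. For $T=\infty$ and every $p_0$, $B$ and $g\in\mathcal G$,
> $$V_{\rm match}\le V\le V_{\rm match}+\frac2n\,(V_{\rm cond}-V_{\rm match}).\tag{5}$$
> If $T<\infty$ and $\kappa=\mathbb E(g-\mathbb Eg)^4/(\operatorname{Var}g)^2$ is finite, the upper bound increases by at most $4V_{\rm cond}\sqrt{(3+\kappa/B)\,nB^2/T}$.

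The proof is in Appendix A.4.

**Cost.** Alias tables for the rows of $W$ take $O(B^2)$ operations to build and make each draw cost $O(1)$. Counting the pairs that occur in the $m$ pairings costs $O(nB^2)$. The expected total is thus $O(B^2(d+n))$, with no extra network evaluation. Taking $n=d$ matches the $O(B^2d)$ cost of the plug-in velocity and keeps a fraction $1-2/d$ of the matched velocity's gain.

*Table 1: Comparison of target rules. All four are unbiased.*

| Velocity | Supremum of $V/V_{\rm cond}$ | Guarantee | Arithmetic cost |
|---|---|---|---|
| Conditional | $1$ | baseline | $O(Bd)$ |
| Plug-in | $4/3$ | may help or hurt | $O(B^2d)$ |
| Matched | $1$ | $V\to V_\star$ | ratios of permanents |
| Re-paired | $1$ | Eq. 5 | $O(B^2(d+n))$ expected |

## 5 Conclusion

Less noisy targets can produce a noisier gradient when they share a reference batch. For the plug-in velocity, the worst-case factor is exactly 4/3. Averaging over pairings removes this risk and is asymptotically optimal among safe rules. Reinsertion obtains almost all of that gain from the same softmax matrix at the same order of cost. Appendix B discusses limitations.

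## References

- Q. Bertrand, A. Gagneux, M. Massias, R. Emonet. On the closed-form of flow matching: Generalization does not arise from target stochasticity. *NeurIPS*, 2025.
- J. Besag, P. Clifford. Generalized Monte Carlo significance tests. *Biometrika*, 1989.
- I. Bezáková, D. Štefankovič, V. Vazirani, E. Vigoda. Accelerating simulated annealing for the permanent and combinatorial counting problems. *SIAM J. Comput.*, 2008.
- X. Chen, H. Guo, E. Vigoda, X. Yang. An $\widetilde O(n^3)$-time FPRAS for the permanent. arXiv:2609.20717, 2026.
- F. Dellaert, S. Seitz, C. Thorpe, S. Thrun. EM, MCMC, and chain flipping for structure from motion with unknown correspondence. *Machine Learning*, 2003.
- D. Fotakis, R. Pagh, P. Sanders, P. Spirakis. Space efficient hash tables with worst case constant access time. *Theory Comput. Syst.*, 2005.
- Z. Geng, M. Deng, X. Bai, J. Z. Kolter, K. He. Mean flows for one-step generative modeling. *NeurIPS*, 2025.
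- Z. Harchaoui, L. Liu, S. Pal. Asymptotics of discrete Schrödinger bridges via chaos decomposition. arXiv:2011.08963, 2020.
- M. Jerrum, A. Sinclair. Approximating the permanent. *SIAM J. Comput.*, 1989.
- M. Jerrum, A. Sinclair, E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *J. ACM*, 2004.
- H. Lin, P. Hu, M. Ren, Z. Gao, Z.-M. Ma, G. Ke, T. Wu, S. Z. Li. On the design of one-step diffusion via shortcutting flow paths. arXiv:2512.11831, 2025.
- A. Sandvik, R. Moessner. Correlations and confinement in nonplanar two-dimensional dimer models. *Phys. Rev. B*, 2006.
- E. Veach, L. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. *SIGGRAPH*, 1995.
- Y. Xu, S. Tong, T. Jaakkola. Stable target field for reduced variance score estimation in diffusion models. *ICLR*, 2023.
- D. Yang et al. Stable velocity: A variance perspective on flow matching. arXiv:2602.05435, 2026.

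# Appendix

## A Proofs of Theorems

### A.1 Proof of the worst-case bound (Theorem 3.1)

**Step 1. A variance formula.** Assume $\mathbb Eg=0$. Write $Y=(y_1,\dots,y_B)$, draw a uniform index $\iota$ and $z\sim K(\cdot\mid y_\iota)$, and set $f=g(z,y_\iota)$. Consider the orthogonal projections
$$\mathsf S=\mathbb E[\,\cdot\mid Y,\iota],\qquad\mathsf A=\mathbb E[\,\cdot\mid Y,z].$$
By Bayes' rule,
$$\mathsf Af=\frac{\sum_iK(z\mid y_i)g(z,y_i)}{\sum_iK(z\mid y_i)}.$$
Given $Y$, the summands of $G_{\rm plug}$ are independent. Since $g$ is affine in $y$, the $k$-th summand has the law of $\mathsf Af$ given $Y$ and $\iota=k$. Thus
$$\mathbb E[G_{\rm plug}\mid Y]=\mathbb E[\mathsf Af\mid Y]=\mathbb E[f\mid Y]=\frac1B\sum_i\mathbb E[g\mid y=y_i].$$
This proves unbiasedness. The law of total variance gives
$$V_{\rm plug}=\|\mathsf Sf\|^2+\|(I-\mathsf S)\mathsf Af\|^2,\qquad V_{\rm cond}=\|f\|^2.\tag{6}$$

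**Step 2. The bound.** Put $p=\mathsf Af$ and $q=f-p$. Let subscripts 1 and 2 denote images under $\mathsf S$ and $I-\mathsf S$. Since $p\perp q$, we have $\langle p_1,q_1\rangle=-\langle p_2,q_2\rangle$. Expanding the squares gives
$$4V_{\rm cond}-3V_{\rm plug}=\|p_1+q_1\|^2+4\|p_2+q_2\|^2-3\|p_2\|^2=\|p_1-q_1\|^2+\|p_2+2q_2\|^2\ge0.$$

**Step 3. Sharpness.** As $B\to\infty$, $\|\mathsf Af-\mathbb E[g\mid z]\|\to0$. For bounded $g$, affine or not, this follows from the law of large numbers and bounded convergence. It extends to $L^2$ because both maps are contractions. Hence
$$\lim_{B\to\infty}V_{\rm plug}=\operatorname{Var}\mathbb E[g\mid y]+\mathbb E\operatorname{Var}\big(\mathbb E[g\mid z]\,\big|\,y\big).\tag{7}$$

Take $y\sim\mathcal N(0,1)$, the linear path and $r=t=2-\sqrt2$. Then $\mu(x_t)=\mathbb E[y\mid x_t]$ satisfies $\operatorname{Var}\mu=\operatorname{Cov}(\mu,y)=\frac13$. Since $v=(x_t-y)/t$, the model $u^\theta_{t,t}(x)=\theta+(x+\mu(x))/t$ has gradient proportional to $g=y+\mu$ at $\theta=0$. Here $V_{\rm cond}=2$, while Eq. 7 equals $(\frac43)^2+4(\frac13-\frac19)=\frac83$. This proves (ii).

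**Step 4. An exact fit.** Put $\beta=\sqrt{2\log B}$ and $c=\beta/\sqrt d$. The first coordinate of the gradient is proportional to $y^{(1)}-\mathbb E[y^{(1)}\mid x_t]$. The second term has variance $c^2/(1+c^2)\to0$. By (i), $\sqrt{V_{\rm plug}}$ is a seminorm in $g$ bounded by $\frac2{\sqrt3}\|g\|$, so we may take $g=y^{(1)}$ in the limit. Then $V_{\rm cond}=1$ and
$$V_{\rm plug}=1+\mathbb E\operatorname{Var}\Big(\sum_iW_{1i}y_i^{(1)}\,\Big|\,Y\Big).$$

Up to a common term, the logits of row 1 are
$$c\langle\varepsilon,y_i\rangle+c^2\langle y_1,y_i\rangle-c^2\|y_i\|^2/2.$$
Realize the $y_i$ as initial segments of infinite Gaussian sequences, so that $c^2\langle y_i,y_l\rangle\to\beta^2\delta_{il}$ almost surely. Given these sequences, row 1 converges in law to $\omega=\operatorname{softmax}(\beta\zeta+\beta^2e_1)$, where $\zeta\sim\mathcal N(0,I_B)$. The conditional variance is at most $\max_i(y_i^{(1)})^2$, so dominated convergence gives
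$$V_{\rm plug}\to1+\sum_i\operatorname{Var}\omega_i>1.$$

Finally, $\omega_1=(1+e^{-\beta\zeta_1}Q)^{-1}$ with $Q=e^{-\beta^2}\sum_{i\ge2}e^{\beta\zeta_i}$. We have $\mathbb EQ\le1$. We also have $\beta^{-1}\log Q\ge\max_{i\ge2}\zeta_i-\beta$, and the right side tends to 0 in probability as $B\to\infty$. Thus $\beta^{-1}\log Q\to0$ and $\omega_1\to\mathbf 1\{\zeta_1>0\}$ in probability. So $\operatorname{Var}\omega_1\to\frac14$, proving (iii). ∎

Suppose the plug-in velocity is used with probability $p$, either per batch or independently per sample. The mean of $G$ given $Y$ is unchanged, and the variance of a mixture is at least the mixture of the variances. Hence $V\ge(1-p)V_{\rm cond}+pV_{\rm plug}$, and the rule remains unsafe.

### A.2 Proof of the variance floor (Theorem 3.2)

For a function $h(z,y)$, write $\bar h$ for its average over the true pairs.

**Step 1. The lower bound.** We use a Cramér–Rao argument. Fix a safe rule. For bounded $a(z)$ and $c\in\mathbb R$, the function $g+ca\in\mathcal G$ has batch gradient $G+c\bar a$. In the safety inequality for $g+ca$, the terms in $c^2$ cancel. Since $c$ is arbitrary,
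$$B\operatorname{Cov}(G,\bar a)=\operatorname{Cov}(g,a).$$
For bounded centered $b(y)$ and small $c$, unbiasedness under the data law $(1+cb)p_0$ says
$$\mathbb E\Big[G\prod_i(1+cb(y_i))\Big]=\mathbb E[g(1+cb)].$$
Comparing coefficients of $c$ gives $B\operatorname{Cov}(G,\bar b)=\operatorname{Cov}(g,b)$. By linearity and continuity, $B\operatorname{Cov}(G,\bar h)=\operatorname{Cov}(g,h)$ for all $h\in\mathcal A$. For $h=\Pi g$, Cauchy–Schwarz yields $V_\star\le\sqrt{VV_\star}$, which is (i).

**Step 2. The shuffled batch.** Relabel the inputs uniformly at random. The true pairing becomes a uniform permutation $M^*$, with $z_k\sim K(\cdot\mid y_{M^*(k)})$. Let $\mathcal F$ be generated by the data points and the relabeled inputs. By Bayes' rule, $M^*$ has law $\pi$ given $\mathcal F$. With $F(M)=\frac1B\sum_kg(z_k,y_{M(k)})$, we get
$$G_{\rm cond}=F(M^*),\qquad G_{\rm match}=\mathbb E[G_{\rm cond}\mid\mathcal F],\qquad V_{\rm cond}-V_{\rm match}=B\,\mathbb E\operatorname{Var}_\pi F.\tag{8}$$
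In particular, the matched velocity is safe.

**Step 3. The limit.** For any $h\in L^2$, set $E_Bh=\mathbb E[\bar h\mid\mathcal F]$. If $h\in\mathcal A$, then $E_Bh=\bar h$, because the average of an additive function does not depend on the pairing. Define
$$\mathcal Z=\{h\in L^2:\ \mathbb Eh=0,\ B\,\mathbb E(E_Bh)^2\to0\}.$$
This subspace is closed, since $B\,\mathbb E(E_Bh)^2\le\mathbb Eh^2$ for centered $h$. It suffices to prove $g-\Pi g\in\mathcal Z$. We do so by showing that every centered $f\perp\mathcal Z$ lies in $\mathcal A$.

For independent pairs $\xi=(z,y)$ and $\xi'=(z',y')$, put
$$D=f(z,y)+f(z',y')-f(z,y')-f(z',y),$$
$$\psi(\xi,\xi')=\frac{K(z\mid y')K(z'\mid y)}{K(z\mid y)K(z'\mid y')+K(z\mid y')K(z'\mid y)}\,D.$$
By Bayes' rule, $\psi$ is $f(\xi)+f(\xi')$ minus its conditional expectation given $y$, $y'$ and the unordered pair $\{z,z'\}$. It is therefore symmetric, centered and square-integrable.

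Let $h(\xi)=\mathbb E[\psi\mid\xi]$, let $\xi_i$ be the true pair containing $y_i$, and set
$$\Psi=\frac1{B(B-1)}\sum_{i<l}\psi(\xi_i,\xi_l).$$
Each term has mean zero given $\mathcal F$ and the partners of all data points other than $y_i,y_l$. Thus $\mathbb E[\Psi\mid\mathcal F]=0$. The variables $\psi(\xi_i,\xi_l)-h(\xi_i)-h(\xi_l)$ are pairwise orthogonal, so $\mathbb E(\Psi-\bar h)^2=O(B^{-2})$. It follows that $h\in\mathcal Z$, and therefore
$$0=2\,\mathbb E[fh]=\mathbb E[(f(\xi)+f(\xi'))\psi]=\mathbb E\psi^2.$$

So $D=0$ almost surely. Since $K>0$, the law of $(z,y)$ is equivalent to a product measure. Fixing a typical $(z',y')$ by Fubini's theorem gives $f=a(z)-b(y)$ with $a,b$ measurable. Clipping both to $[-N,N]$ gives bounded additive functions that are dominated by $|f|$ and converge to $f$. Hence $f\in\mathcal A$. ∎

**Verification of Eq. 3.** The function $g=x(y-\rho x)$ lies in the second Gaussian chaos and has variance $1-\rho^2$. Its additive projection therefore lies in the span of the unit vectors $(x^2-1)/\sqrt2$ and $(y^2-1)/\sqrt2$, whose inner product is $\rho^2$. Their inner products with $g$ are $0$ and $\gamma=\sqrt2\rho(1-\rho^2)$. Thus $V_\star=\gamma^2/(1-\rho^4)$, while Eq. 7 equals $\gamma^2$.

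### A.3 Proof of the spectral gap (Theorem 4.1)

For any map $\tau$ from rows to columns, let $w(\tau)=\prod_kW_{k,\tau(k)}$. For $i\ne j$, let $\Omega_{ij}$ consist of the maps with no row in column $i$, two rows in column $j$, and one row in every other column. Let $\Omega_{ii}$ be the set of pairings. Write $Z_{ij}$ for the total weight of $\Omega_{ij}$, and $Z=Z_{ii}=\operatorname{per}W$.

A map $\tau\in\Omega_{ji}$ with $i\ne j$ yields two pairings, by moving either occupant of column $i$ to column $j$. For a function $H$ on pairings, let $|\nabla_\tau H|$ be the absolute difference of its values at these two pairings. Put
$$\mathcal D_{ji}(H)=\frac1Z\sum_{\tau\in\Omega_{ji}}w(\tau)|\nabla_\tau H|^2.$$

**Lemma A.1 (Resolvent form).** The operator $P_j$ is self-adjoint and positive semidefinite. With $H_j=P_jF$,
$$\langle F,(I-P_j)F\rangle_\pi=\|F-H_j\|_\pi^2+\sum_{i\ne j}\mathcal D_{ji}(H_j).\tag{9}$$

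*Proof.* During a reinsertion, park the removed row in column $j$, so that every intermediate state is a pairing. At $M$, with $k=M^{-1}(j)$, the walk stops with probability $W_{kj}$. For $i\ne j$, it moves with probability $W_{ki}$ to the pairing $M^{ij}$ in which the occupants of $i$ and $j$ are swapped. Define
$$L_jH(M)=\sum_{i\ne j}\frac{W_{ki}}{W_{kj}}\big(H(M)-H(M^{ij})\big).$$
We have $w(M)W_{ki}/W_{kj}=w(\tau)$, where $\tau\in\Omega_{ji}$ is the map that yields $M$ and $M^{ij}$. This is symmetric in the two pairings. So $L_j$ is self-adjoint, with $\langle H,L_jH\rangle_\pi=\sum_{i\ne j}\mathcal D_{ji}(H)$.

Conditioning on the first draw gives
$$H_j(M)=W_{kj}F(M)+\sum_{i\ne j}W_{ki}H_j(M^{ij}),$$
that is, $(I+L_j)H_j=F$. Thus $P_j=(I+L_j)^{-1}$. The left side of Eq. 9 equals $\langle H_j+L_jH_j,L_jH_j\rangle_\pi$, which is the right side. ∎

**Lemma A.2 (Switching).** For all $i,j,l$, we have $Z_{ij}Z_{jl}\le ZZ_{il}$. In particular, the positive numbers $\lambda_i=Z_{i1}$ satisfy $Z_{ij}/Z\le\lambda_i/\lambda_j$.

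*Proof.* The cases $j=i$ and $j=l$ are equalities. Otherwise take $(\tau,\tau')\in\Omega_{ij}\times\Omega_{jl}$, and draw an arc $\tau(k)\to\tau'(k)$ for every row $k$. The vector of out-degrees minus in-degrees is $2e_j-e_i-e_l$.

No arc enters the set of columns from which $i$ is reachable. The degree differences therefore have a nonnegative sum over this set, so it contains $j$. Choose a simple directed path from $j$ to $i$, and exchange $\tau(k)$ and $\tau'(k)$ for its rows. This reverses the path and produces a pair in $\Omega_{ii}\times\Omega_{il}$ with the same product of weights.

In the new graph every out-degree is one. The reversed path is recovered by following arcs from $i$ until the first visit to $j$. The construction is therefore injective. ∎

We now prove Eq. 4.

**Step 1. Reduction to single cycles.** Let $M,M'$ be independent with law $\pi$. The arcs $M(k)\to M'(k)$ form disjoint directed cycles on the columns; we ignore loops. *Flipping* a cycle $C$ exchanges $M(k)$ and $M'(k)$ for its rows, giving $(M^C,M'^C)$.

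Flips commute and preserve $w(M)w(M')$, so each orbit is a discrete cube carrying the uniform conditional law. Flipping every cycle exchanges $M$ and $M'$.

For a function $H$, write $\widetilde H=H(M)-H(M')$. Let $\Delta_C\widetilde H$ be its value minus its value after flipping $C$. The function $\widetilde F$ has mean zero on every orbit, and $\mathbb E\widetilde F^2=2\operatorname{Var}_\pi F$. On a cube, the variance is at most a quarter of the expected sum of squared coordinate differences. Hence
$$8\operatorname{Var}_\pi F\le\mathbb E\sum_C(\Delta_C\widetilde F)^2.\tag{10}$$

**Step 2. Unwinding a cycle.** Fix $j\in C$ and list the cycle as $j\to i_1\to\dots\to i_s\to j$. Swapping the occupant of column $j$ successively with those of $i_1,\dots,i_s$ turns $M$ into $M^C$.

The swap with column $i$ corresponds to the map $\tau_{ji}(M,M')\in\Omega_{ji}$ that agrees with $M'$ on the rows of the segment from $j$ to $i$, and with $M$ elsewhere. In the same way, the maps $\tau_{ji}(M',M)$ lead from $M'$ to $M'^C$. Put $R_j=F-H_j$. Telescoping $H_j$ along both paths gives, for every $j\in C$,
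$$\Delta_C\widetilde F=\sum_{i\in C}b_{ji},\tag{11}$$
where $b_{jj}=\Delta_C\widetilde R_j$ and, for $i\ne j$,
$$|b_{ji}|\le|\nabla_{\tau_{ji}(M,M')}H_j|+|\nabla_{\tau_{ji}(M',M)}H_j|.$$
Set $b_{ji}=0$ if $i$ and $j$ do not lie on a common cycle.

**Step 3. Averaging over the starting column.** Multiply Eq. 11 by $\lambda_j$ and sum over $j\in C$. By Cauchy–Schwarz,
$$\Big(\sum_{j\in C}\lambda_j\Big)^2(\Delta_C\widetilde F)^2\le\Big(\sum_{i,j\in C}\lambda_i\lambda_j\Big)\sum_{i,j\in C}\frac{\lambda_j}{\lambda_i}b_{ji}^2.$$
The two prefactors are equal, so no factor for the length of the cycle remains. With Eq. 10,
$$8\operatorname{Var}_\pi F\le\sum_{i,j}\frac{\lambda_j}{\lambda_i}\,\mathbb Eb_{ji}^2.\tag{12}$$

**Step 4. Bounding the terms.** Flipping the cycle through $j$, if there is one, preserves the law of $(M,M')$. Therefore
$$\mathbb Eb_{jj}^2\le4\,\mathbb E\widetilde R_j^2\le8\|F-H_j\|_\pi^2.\tag{13}$$

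Let $i\ne j$ lie on a common cycle, and put $\tau=\tau_{ji}(M,M')$. Let $\bar\tau$ agree with $M$ on the rows of the segment from $j$ to $i$, and with $M'$ elsewhere. Then $\bar\tau\in\Omega_{ij}$ and $w(\tau)w(\bar\tau)=w(M)w(M')$.

In the graph with arcs $\tau(k)\to\bar\tau(k)$, this segment appears reversed, as a path from $i$ to $j$. Column $i$ has out-degree two, and all other columns have out-degree at most one. The path is thus determined by its first arc, so at most two pairs $(M,M')$ give the same $(\tau,\bar\tau)$.

Using $(a+b)^2\le2a^2+2b^2$, the symmetry between $M$ and $M'$, and Lemma A.2, we obtain
$$\mathbb Eb_{ji}^2\le4\cdot\frac{2Z_{ij}}{Z^2}\sum_{\tau\in\Omega_{ji}}w(\tau)|\nabla_\tau H_j|^2\le8\,\frac{\lambda_i}{\lambda_j}\,\mathcal D_{ji}(H_j).\tag{14}$$
Substituting Eqs. 13 and 14 into Eq. 12 and applying Eq. 9 proves Eq. 4.

**Step 5. Sharpness.** Let $W_{ki}$ be proportional to $\eta^i$, with $\eta\to0$. Then $\pi$ is uniform. Take $F=\mathbf 1\{M(1)=B\}-1/B$, which depends only on the occupant of column $B$. For $j<B$,
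$$\langle F,(I-P_j)F\rangle_\pi\le\langle F,L_jF\rangle_\pi=O(\eta^{B-j}).$$
The term $j=B$ is at most $\operatorname{Var}_\pi F$, because $P_B$ is positive semidefinite. The ratio of the two sides of Eq. 4 therefore tends to one. ∎

### A.4 Proof of the algorithmic guarantee (Theorem 4.2)

We work with the shuffled batch of Appendix A.2, since relabeling rows does not change the law of the algorithm's gradient. Imagine running step 3 to completion even when the budget is exceeded.

**Step 1. Expected cost.** Let $N_j(M)$ be the expected number of draws in a reinsertion at $j$ from $M$, and let $k=M^{-1}(j)$. Conditioning on the first draw gives
$$N_j(M)=1+\sum_{i\ne j}W_{ki}N_j(M^{ij}),\qquad\text{that is,}\qquad(I+L_j)N_j(M)=1/W_{kj}.$$
Since $L_jN_j$ has $\pi$-mean zero, $\mathbb E_\pi N_j=\mathbb E_\pi[1/W_{M^{-1}(j),j}]$. Averaging over the batch, we may replace $M\sim\pi$ by the true pairing. This gives
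$$\mathbb E\,\mathbb E_\pi N_j=\mathbb E\int\frac{\sum_iK(z\mid y_i)}{K(z\mid y_j)}\,K(z\mid y_j)\,dz=B.$$
Each of the $m-1$ reinsertions starts from a pairing with conditional law $\pi$. The expected total is $(m-1)B<nB^2$.

**Step 2. Safety.** Condition on $\mathcal F$. Consider a reinsertion at $j$ started from $\pi$. The probability that it visits the pairings $A_0,\dots,A_\ell$ and then stops is
$$\frac{w(A_0)\,w(A_\ell)}{Z}\cdot\frac{\prod_{s=1}^{\ell}w(\tau_s)}{\prod_{s=0}^{\ell}\big(w(A_s)/W_{A_s^{-1}(j),j}\big)},$$
where $\tau_s$ is the map that yields $A_{s-1}$ and $A_s$. This expression is invariant under reversal.

Let $\mathcal T$ record $M_1,\dots,M_m$ and the numbers of draws between consecutive pairings. By the reversal symmetry, $\mathcal T$ has the law of a stationary forward trajectory, whatever the value of $U$. So $U$ is independent of $(\mathcal F,\mathcal T)$, and
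$$\bar F:=\frac1m\sum_sF(M_s)=\mathbb E[G_{\rm cond}\mid\mathcal F,\mathcal T].$$
The event $\mathcal E$ that the budget is exceeded is determined by $\mathcal T$, and the algorithm's gradient is
$$G=\bar F\,\mathbf 1_{\mathcal E^c}+G_{\rm cond}\mathbf 1_{\mathcal E}.$$
Thus $\mathbb E[G\mid\mathcal F]=G_{\rm match}$, and Jensen's inequality gives $\mathbb EG^2\le\mathbb EG_{\rm cond}^2$. This proves safety.

**Step 3. Variance.** Since $\mathbb E[G\mid\mathcal F]=G_{\rm match}$,
$$0\le V-V_{\rm match}\le B\,\mathbb E(\bar F-G_{\rm match})^2+B\,\mathbb E\big[(G_{\rm cond}-G_{\rm match})^2\mathbf 1_{\mathcal E}\big].\tag{15}$$
By Theorem 4.1, the conditional covariance of $F(M_s)$ and $F(M_{s+\ell})$ is at most $(1-1/B)^\ell\operatorname{Var}_\pi F$. Summing gives
$$\operatorname{Var}(\bar F\mid\mathcal F)\le\frac{2B-1}{m}\operatorname{Var}_\pi F\le\frac2n\operatorname{Var}_\pi F.$$
By Eq. 8, the first term of Eq. 15 is at most $\frac2n(V_{\rm cond}-V_{\rm match})$. The second vanishes when $T=\infty$, which proves Eq. 5.

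For finite $T$, center $g$. Then $\|G_{\rm cond}-G_{\rm match}\|_4\le2\|G_{\rm cond}\|_4$ and $\mathbb EG_{\rm cond}^4\le(3+\kappa/B)V_{\rm cond}^2/B^2$. Step 1 and Markov's inequality give $\mathbb P(\mathcal E)\le nB^2/T$. Cauchy–Schwarz now bounds the second term of Eq. 15 by $4V_{\rm cond}\sqrt{(3+\kappa/B)\,nB^2/T}$. ∎

## B Limitations and Future Work

- **Nonlinear losses.** The statistical results require a gradient that is affine in the target velocity. They do not cover MeanFlow's residual-dependent adaptive weight, or discrete-time targets that pass through the network.
- **Scope of the floor.** Theorem 3.2 concerns rules that use only the current batch and are safe for all gradients. Memory banks and network-dependent control variates lie outside this class. At finite $B$, the matched velocity may lie strictly above the floor.
- **Running time.** The expected cost is an average over batches, so it does not give a worst-case algorithm for permanents. The draws are sequential, and we have not measured wall-clock time or sample quality.
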